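# The Price of Effective Pareto Fairness in Multi-Objective Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective Pareto fairness index of Ann and Oh (2026) is the smallest share of rounds in which a weighted objective receives an $\epsilon$-optimal arm. When the objectives span $\mathbb R^d$ and each has a good arm, their algorithm keeps this index positive with $\tilde O(\sqrt T)$ effective Pareto regret. We determine how far the two guarantees can be improved together. The best worst-case index has order $\epsilon^{(d-1)/2}$, whereas scalarization with any fixed weight distribution is limited to $\epsilon^{d-1}$. Guaranteeing an index of order $\epsilon^p$ for all $\epsilon$ has minimax regret $\tilde\Theta(T^{(d-2p)/4})$ when $(d-1)/2\le p<d/2$, and at most polylogarithmic regret when $p\ge d/2$. In particular, optimal fairness costs $\tilde\Theta(T^{1/4})$ in every dimension $d\ge2$.

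## 1 Introduction

A multi-objective bandit algorithm can have zero Pareto regret while serving only one objective. Regret bounds are therefore most informative when paired with a guarantee that the whole Pareto front is served.

Ann and Oh (2026) give such a pair for linear bandits with spanning objectives and good arms. Their algorithm `MOGRO-RW` draws a weight vector from a fixed distribution and plays greedily for it. Its effective Pareto regret is $\tilde O(\sqrt T)$. With uniform weights on $M$ objectives, their fairness bound gives a limiting index of $\Omega(\epsilon^{M-1})$. These results leave the following question open.

> *How fair can a learner be, and how much regret does each level of fairness force?*

We answer it up to logarithmic factors, for fixed dimension, number of objectives, noise level and spanning constant. Suppose the index must be at least a small constant times $\epsilon^p$ for every $\epsilon\in(0,1]$. The outcome is as follows.

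| Fairness exponent | Minimax effective Pareto regret |
|---|---|
| $p<(d-1)/2$ | no algorithm meets the requirement |
| $(d-1)/2\le p<d/2$ | $\tilde\Theta(T^{(d-2p)/4})$ |
| $p\ge d/2$ | at most polylogarithmic |

The conflict arises at the rim of the Pareto front, where the learner cannot tell whether an arm is dominated or is the only acceptable arm for some weighted objective.

### 1.1 Contributions

- We prove a regret lower bound for every algorithm with a given fairness guarantee (Theorem 3). It uses well-conditioned objectives with good arms.
- We give an algorithm that matches this bound for any number of arms, without gap assumptions (Theorem 4). One setting of its parameter attains the optimal order of the index at all resolutions $\epsilon$, with $\tilde O(T^{1/4})$ regret.
- We show that no fixed weight distribution approaches the optimal index, even if it is tailored to the arm set (Theorems 1 and 2).
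- We locate a threshold at $\epsilon\asymp\sqrt{\log T/T}$. Optimal fairness at a single resolution costs $O(\log T)$ above it and $T^{1/4+o(1)}$ below it (Corollary 2).

### 1.2 Related work

**Fairness in multi-objective bandits.** Drugan and Nowé (2013) introduced Pareto regret and asked for even sampling of the Pareto front. Effective Pareto regret is due to Park et al. (2025). The closest work is Ann and Oh (2026), whose model and criteria we use. Xu (2026) measures the KL divergence from uniform allocation over the Pareto set of an unstructured bandit. That work obtains the instance-dependent rate $\log T/T$ for stable Pareto sets and shows that unstable ones can be worse. Guan and Xu (2026) prove gap-dependent Pareto regret bounds and observe empirically that low regret can harm fairness. Patil et al. (2019) study quotas on arms that are known in advance. To our knowledge, no minimax trade-off between Pareto regret and the effective Pareto fairness index was known.

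**Free exploration.** Optimal arms that span the feature space permit bounded, gap-dependent regret in contextual bandits (Hao et al., 2020; Papini et al., 2021). Ann and Oh obtain spanning from good arms. In discussing their experiments, they also note that an estimated direction inside the region generated by the true objectives yields an optimal arm. Our estimation phases build on both observations.

**Convex approximation.** The exponent $(d-1)/2$ is classical in polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975) and governs regret-minimizing sets (Agarwal et al., 2017). Our sampler is a randomized, anisotropic form of Dudley's nearest-point construction, written in the coordinates of Minty (1962). Its square-root saving on thin regions parallels the area-sensitive bounds of Arya et al. (2023). In those works the directions to be served are known.

## 2 Problem settings

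### 2.1 Notations

Let $\mathbb B^d$ be the Euclidean unit ball and $\mathbb S^{M-1}$ the probability simplex. For a tuple $z=(z_1,\dots,z_M)$ of vectors in $\mathbb R^d$ and $w\in\mathbb S^{M-1}$, write

$$z_w=\sum_m w_mz_m,\qquad \|z\|=\max_m\|z_m\|_2,\qquad \lambda(z)=\lambda_{\min}\Big(\frac1M\sum_m z_mz_m^\top\Big).$$

The triangle inequality in $\mathbb R^M$ gives

$$\sqrt{\lambda(z)}\ge\sqrt{\lambda(z')}-\|z-z'\|.\tag{1}$$

### 2.2 Multi-objective linear bandits

The learner knows a finite arm set $\mathcal X\subset\mathbb B^d$ and a horizon $T$. The objectives $\theta^*=(\theta_1^*,\dots,\theta_M^*)$ are unknown. In round $t$ the learner plays $x(t)\in\mathcal X$. For each $m$ it then observes $x(t)^\top\theta_m^*$ plus zero-mean, conditionally $\sigma^2$-sub-Gaussian noise.

Define $g(u,x)=\max_{y\in\mathcal X}u^\top(y-x)$. This function is positively homogeneous and $2$-Lipschitz in $u$. An arm $x$ is *greedy* for $u$ if $g(u,x)=0$, and *$\epsilon$-optimal* for $u$ if $g(u,x)<\epsilon$.

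#### 2.2.1 Effective Pareto regret

The gap $\Delta_\theta(x)$ is the infimal amount that must be added to all mean rewards of $x$ so that no mixture of arms dominates it. By the minimax theorem,

$$\Delta_\theta(x)=\max_{\bar x\in\operatorname{conv}\mathcal X}\min_m\theta_m^\top(\bar x-x)=\min_{w\in\mathbb S^{M-1}}g(\theta_w,x).\tag{2}$$

The effective Pareto regret is $\mathbf{EPR}(T)=\mathbb E\sum_{t\le T}\Delta_{\theta^*}(x(t))$. We use two immediate consequences of (2).

- **(G1)** $|\Delta_\theta(x)-\Delta_\vartheta(x)|\le2\|\theta-\vartheta\|$.
- **(G2)** If $x$ is greedy for $\sum_m b_m\theta_m$, where $b\ge0$ and $b\ne0$, then $\Delta_\theta(x)=0$.

#### 2.2.2 Effective Pareto fairness

The index of Ann and Oh is

$$\mathrm{EPFI}_{\epsilon,T}=\inf_{w\in\mathbb S^{M-1}}\frac1T\,\mathbb E\sum_{t=1}^T\mathbf 1\{g(\theta_w^*,x(t))<\epsilon\}.$$

## 3 Proposed algorithm

### 3.1 Multi-Objective Core-and-Rim (`MOCR`) algorithm

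The algorithm takes $\sigma$, a lower bound $\lambda_0$ on $\lambda(\theta^*)$, and a fairness parameter $\rho\in[0,1]$. It has four components.

**Certified and plausible arms.** Given an estimate $\hat\theta$ and a radius $\delta$, let

$$\mathcal C(\hat\theta,\delta)=\{\vartheta:\ \|\vartheta_m\|_2=1\ \text{for all }m,\ \ \lambda(\vartheta)\ge\lambda_0,\ \ \|\vartheta-\hat\theta\|\le\delta\}.$$

An arm is *certified* if its gap is zero under every member of this set, and *plausible* if its gap is zero under some member. Denote these arm sets by $\mathcal A^-$ and $\mathcal A^+$. If either is empty, replace it by $\mathcal X$.

**Estimation.** The routine $\mathrm{Est}(\mathcal A,n)$ chooses $z\in\mathcal A^M$ maximizing $\lambda(z)$ and plays each entry $n$ times. It returns least-squares estimates computed from these rounds alone. Set

$$\delta(n)=\sigma\sqrt{\frac{8d\log(2dMT)}{nM\lambda_0}}.$$

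Let $n_1$ be the least positive integer with $\delta(n_1)\le\lambda_0^2/128$, and put

$$n_2=\lfloor T/(4M)\rfloor,\qquad \delta_T=\delta(n_2),\qquad \tau=8\delta_T,\qquad \epsilon_T=16\delta_T/\lambda_0.$$

**Sampling for a box of directions.** A *box* is a set

$$F=\Big\{u_0+\sum_{j=1}^{d-1}\omega_jq_j:\ |\omega_j|\le\ell_j\Big\},$$

where the $q_j$ are orthonormal and the $\ell_j>0$ are its half-widths. For a nonempty $\mathcal A\subseteq\mathcal X$, consider the compact set of pairs $(u,x)$ with $u\in F$ and $x\in\arg\max_{y\in\mathcal A}u^\top y$. Map each pair to the point with coordinates

$$\Phi_j(u,x)=\frac{\omega_j}{\sqrt{\ell_j}}+\sqrt{\ell_j}\,q_j^\top x\ \in\ [-2\sqrt{\ell_j},\,2\sqrt{\ell_j}].$$

The routine $\mathrm{Sample}(\mathcal A,F)$ draws $Z$ uniformly from the product of these intervals. It returns the arm of a pair minimizing $\|\Phi(u,x)-Z\|_\infty$, breaking ties by a fixed order on the arms.

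**Rim boxes.** For each $J\subset\{1,\dots,M\}$ of size $d-1$, choose a unit vector $n_J$ orthogonal to $\{\hat\theta_m\}_{m\in J}$. In orthonormal coordinates whose last axis is $n_J$, define

$$B_{J,k}=[-2^k\tau,2^k\tau]^{d-1}\times[-\tau,\tau],\qquad 0\le k\le L:=\lceil\log_2(1/\tau)\rceil.$$

The list $\mathcal F$ contains all facets of each $B_{J,0}$ and, for $k\ge1$, the facets of $B_{J,k}$ parallel to $n_J$. Thus $|\mathcal F|\le2d(L+1)\binom M{d-1}$.

> **Algorithm 1: `MOCR`$(\rho)$**
>
> 1. Run $\mathrm{Est}(\mathcal X,n_1)$. Let $\mathcal A_1$ be the certified set for this estimate and radius $\delta(n_1)$.
> 2. Run $\mathrm{Est}(\mathcal A_1,n_2)$. Form $\mathcal A^-$, $\mathcal A^+$ and $\mathcal F$ from this estimate and radius $\delta_T$.
> 3. In each remaining round, randomly choose one of the following moves.
>    - *Rim moves:* for each $F\in\mathcal F$, play $\mathrm{Sample}(\mathcal A^+,F)$ with probability $\rho\sqrt{\epsilon_T}$.
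>    - *Core move:* with the remaining probability, play $\mathrm{Sample}(\mathcal A^-,F)$ for a uniformly random facet $F$ of $[-1,1]^d$.

### 3.2 Intuition for the exponent $1/4$

After estimation, the boundary of the cone generated by the objectives is known to accuracy $\delta\approx T^{-1/2}$. Only directions in a layer of thickness $\delta$ around it carry a risk of regret. Serving this layer at a resolution $\epsilon\le\delta$ takes about $\sqrt\delta\,\epsilon^{-(d-1)/2}$ arms in the worst case. If each receives a share $\epsilon^{(d-1)/2}$, together they occupy a fraction $\sqrt\delta$ of the rounds. Each such round can cost $\delta$, for a total of $T\delta^{3/2}\approx T^{1/4}$.

## 4 Analysis

Fix $M\ge d\ge2$, $\sigma>0$ and $0<\lambda_0\le1/(4d)$. We work with the assumptions of Ann and Oh, making the spanning constant explicit.

**Assumption 1 (Boundedness).** $\mathcal X\subset\mathbb B^d$, and $\|\theta_m^*\|_2=1$ for all $m$.

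**Assumption 2 (Spanning).** $\lambda:=\lambda(\theta^*)\ge\lambda_0$.

**Assumption 3 (Goodness).** There are $\gamma\ge1-\lambda^2/18$ and $\alpha>0$ such that $\max_{x\in\mathcal X}x^\top\beta\ge\gamma\|\beta\|_2$ whenever $\beta$ is within distance $\alpha$ of some $\theta_m^*$.

Let $\mathcal I$ be the class of all such instances, with any finite number of arms. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $(d,M,\sigma,\lambda_0)$ unless stated otherwise. In all our lower bounds the noise is independent Gaussian, and $\gamma$ and $\alpha$ do not depend on $T$ or $\epsilon$.

### 4.1 Limits on the fairness index

**Theorem 1 (Largest possible index).** For every algorithm, horizon $T$ and $\epsilon\in(0,1]$, some instance in $\mathcal I$ has $\mathrm{EPFI}_{\epsilon,T}\le C\epsilon^{(d-1)/2}$.

Say that an algorithm *follows* a distribution $\mathcal W$ on an instance if each round has a weight vector $w(t)$ with law $\mathcal W$, and $\mathbb E\sum_{t\le T}g(\theta^*_{w(t)},x(t))=o(T)$. This sum is the quantity that Ann and Oh bound in their regret proof for `MOGRO-RW`.

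**Theorem 2 (Fixed weight distributions).** For every $\epsilon\in(0,1/4]$ there is a set of $3d-2$ arms with the following property. For every distribution $\mathcal W$ on $\mathbb S^{M-1}$, there is an instance in $\mathcal I$ with these arms on which every algorithm that follows $\mathcal W$ has

$$\limsup_{T\to\infty}\mathrm{EPFI}_{\epsilon,T}\le C\epsilon^{d-1}.$$

See Appendices A.2 and A.3 for the proofs.

**Discussion of Theorems 1 and 2.** For $M=d$, the fairness bound of Ann and Oh with uniform weights has order $\epsilon^{d-1}$. By Theorem 2, neither a sharper analysis nor another weight distribution can improve that order. Theorem 4 attains the order in Theorem 1, which is its square root.

### 4.2 Regret lower bound under a fairness guarantee

**Theorem 3 (Price of fairness).** Let $\rho>0$. Suppose an algorithm satisfies $\mathrm{EPFI}_{\epsilon,T}\ge\rho\,\epsilon^{(d-1)/2}$ on every instance in $\mathcal I$, for one given $\epsilon>0$.

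1. If $T\ge C$ and $\epsilon\le c/\sqrt{T\log T}$, then some instance in $\mathcal I$ has
$$\mathbf{EPR}(T)\ge c\rho\,T^{1/4}(\log T)^{-3/4}-1.$$
2. If $\epsilon=o(\sqrt{\log T/T})$ as $T\to\infty$, then the worst-case regret over $\mathcal I$ is at least $\rho\,T^{1/4-o(1)}-1$.

See Appendix A.4 for the proof.

**Discussion of Theorem 3.** The proof uses two instances with the same arms. In one, fairness forces the learner to play every arm in a thin rim. In the other, all those arms are dominated. The theorem also holds for ordinary Pareto regret (Remark A.1).

### 4.3 Regret and fairness of `MOCR`

Put $c_d=(16d)^{-1}(32d)^{-(d-1)/2}$, and note that $\epsilon_T=\Theta(\sqrt{\log T/T})$.

**Theorem 4 (Matching upper bound).** Let $T\ge C$ and $\rho\in[0,1]$. On every instance in $\mathcal I$, `MOCR`$(\rho)$ satisfies

$$\mathbf{EPR}(T)\le C\log T+C\rho\,T^{1/4}(\log T)^{7/4}.$$

Simultaneously for all $\epsilon\in(0,1]$, it satisfies

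$$\mathrm{EPFI}_{\epsilon,T}\ge\begin{cases}c_d\,\epsilon^{(d-1)/2},&\epsilon\ge\epsilon_T,\\[2pt] c_d\,\rho\,\epsilon^{(d-1)/2},&\epsilon<\epsilon_T.\end{cases}$$

See Appendix B for the proof.

**Discussion of Theorem 4.** Neither bound depends on the number of arms or on their gaps. With $\rho=1$, fairness holds even at resolutions far below the estimation error.

Ann and Oh also state an $\Omega(\sqrt{dT})$ regret lower bound. This does not conflict with Theorem 4, because their statement imposes no uniform lower bound on $\lambda$. In their construction for $d\ge3$, all objectives lie within $O(T^{-1/4})$ of one another, so $\lambda\to0$. Their $\tilde O(\sqrt T)$ upper bound, like ours, treats $\lambda$ as fixed.

### 4.4 The fairness–regret frontier

**Corollary 1 (All resolutions).** Fix $p>0$ and $a\in(0,c_d]$. Consider the algorithms that guarantee $\mathrm{EPFI}_{\epsilon,T}\ge a\epsilon^p$ for all $\epsilon\in(0,1]$ and all instances in $\mathcal I$. If $p<(d-1)/2$, there are none. Otherwise their minimax regret over $\mathcal I$ is $\tilde\Theta(T^{(d-2p)/4})$ for $p<d/2$, and at most polylogarithmic for $p\ge d/2$. Here the constants may also depend on $p$ and $a$.

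*Proof.* Infeasibility follows from Theorem 1 as $\epsilon\to0$. For the lower bound, apply Theorem 3(1) with $\epsilon=c/\sqrt{T\log T}$ and $\rho=a\epsilon^{p-(d-1)/2}$. For the upper bounds, apply Theorem 4 with $\rho=\epsilon_T^{\,p-(d-1)/2}$. ∎

**Corollary 2 (One resolution).** Require $\mathrm{EPFI}_{\epsilon,T}\ge c_d\epsilon^{(d-1)/2}$ on $\mathcal I$ only at a given $\epsilon=\epsilon(T)\in(0,1]$. The minimax regret is $O(\log T)$ if $\epsilon\ge\epsilon_T$, and $T^{1/4+o(1)}$ if $\epsilon=o(\epsilon_T)$.

*Proof.* In the first case, use Theorem 4 with $\rho=0$. In the second, use Theorem 4 with $\rho=1$ and Theorem 3(2). ∎

## 5 Conclusion

With spanning objectives and good arms, the best worst-case fairness index has order $\epsilon^{(d-1)/2}$, and no fixed weight distribution attains it. Attaining it costs at most logarithmic regret above the statistical resolution, and $\tilde\Theta(T^{1/4})$ at all resolutions. We have not optimized the logarithmic factors or the dependence on $d$ and $M$. We also make no claim that `MOCR` is as cheap to run as `MOGRO-RW`.

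## Appendix A. Lower bounds

### A.1 Technical lemmas for Theorems 1–3

Set $\kappa=\lambda_0^2/72\le1/(1152d^2)$. Let $j(m)\in\{1,\dots,d\}$ satisfy $j(m)\equiv m\pmod d$, and put $\theta_m^0=e_{j(m)}$. Then $\lambda(\theta^0)=\lfloor M/d\rfloor/M\ge1/(2d)$.

**Lemma A.1.** Suppose a finite set $\mathcal X\subset\mathbb B^d$ contains $(1-\kappa)e_1,e_2,\dots,e_d$. Suppose also that $\theta$ has unit entries and $\|\theta-\theta^0\|\le\kappa$. Then $(\mathcal X,\theta)$ satisfies Assumptions 1–3, with $\gamma=1-\lambda_0^2/18$ and $\alpha=\kappa$.

*Proof.* By (1), $\sqrt{\lambda(\theta)}\ge(2d)^{-1/2}-\kappa\ge(4d)^{-1/2}\ge\sqrt{\lambda_0}$.

If $\|\beta-\theta_m\|_2\le\kappa$, then $\|\beta-e_{j(m)}\|_2\le2\kappa$. The cosine between $\beta$ and $e_{j(m)}$ is therefore at least $\sqrt{1-4\kappa^2}\ge1-2\kappa$. So one of the listed arms satisfies

$$x^\top\beta/\|\beta\|_2\ge(1-\kappa)(1-2\kappa)\ge1-4\kappa=\gamma.\qquad∎$$

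**The rim construction.** Fix

$$0<\delta\le\kappa,\qquad 0<\epsilon\le\kappa^2\delta/16.\tag{3}$$

Define tilted objectives by

$$\theta_m^1=\begin{cases}(e_{j(m)}-\delta e_d)/\sqrt{1+\delta^2},&j(m)<d,\\ e_d,&j(m)=d.\end{cases}$$

They satisfy $\|\theta^1-\theta^0\|\le\arctan\delta\le\delta$. For $a\in[0,\kappa]^{d-2}$ and $s\in[0,\kappa]$, let

$$x(a,s)=\Big(1-\kappa-\tfrac12\|a\|_2^2-\tfrac\delta2s^2,\ \ a,\ \ -s\Big).$$

Its squared norm is at most $(1-\kappa)^2+(d-1)\kappa^2\le1$. Define the grids

$$G=\big(2\sqrt\epsilon\,\mathbb Z\cap[0,\kappa]\big)^{d-2},\qquad S=\big(\tfrac\kappa2+2\sqrt{\epsilon/\delta}\,\mathbb Z\big)\cap[\tfrac\kappa2,\kappa].$$

When $d=2$, the block $a$ is absent and $|G|=1$. By (3), distinct points of $S\cup\{0\}$ are at least $2\sqrt{\epsilon/\delta}$ apart. Take

$$\mathcal X=\{x(a,s):a\in G,\ s\in S\cup\{0\}\}\cup\{e_2,\dots,e_d\}.$$

Since $x(0,0)=(1-\kappa)e_1$, Lemma A.1 places both $(\mathcal X,\theta^0)$ and $(\mathcal X,\theta^1)$ in $\mathcal I$. Call the arms $x(a,s)$ with $s\in S$ *rim arms*. Their number is

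$$N=|G||S|\ge(\kappa/4)^{d-1}\sqrt\delta\,\epsilon^{-(d-1)/2}.\tag{4}$$

**Lemma A.2.** Each rim arm is the only $\epsilon$-optimal arm for some $\theta_w^1$.

*Proof.* Given a rim arm $x(a,s)$, put $u=(1,a,-\delta s)$. Every other grid arm satisfies

$$u^\top\big(x(a,s)-x(a',s')\big)=\tfrac12\|a-a'\|_2^2+\tfrac\delta2(s-s')^2\ge2\epsilon.$$

For $j\ge2$ we also have $u^\top(x(a,s)-e_j)\ge1-2\kappa\ge2\epsilon$. Moreover,

$$u=\sum_{j<d}u_j(e_j-\delta e_d)+\delta(1+\|a\|_1-s)e_d,$$

and all coefficients are nonnegative. Hence $u=\zeta\theta_w^1$ for some $w\in\mathbb S^{M-1}$, with

$$0<\zeta\le(1+d\kappa)\big(\sqrt{1+\delta^2}+\delta\big)\le2.$$

Every other arm $x'$ therefore has $g(\theta_w^1,x')\ge\epsilon$. ∎

**Lemma A.3.** Each rim arm has gap at least $\kappa^2\delta/(32d)$ under $\theta^0$.

*Proof.* Given a rim arm $x(a,s)$, put $\pi=\delta s^2/(4d)$ and consider the mixture

$$\bar x=\big(1-(d-2)\pi\big)x(a,0)+\pi\sum_{j=2}^{d-1}e_j.$$

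The first coordinate of $\bar x-x(a,s)$ is at least $\delta s^2/2-(d-2)\pi\ge\pi$. Each middle coordinate is at least $\pi(1-d\kappa)\ge\pi/2$. The last coordinate is $s\ge\pi$. By (2) and $s\ge\kappa/2$, the gap is at least $\pi/2\ge\kappa^2\delta/(32d)$. ∎

### A.2 Proof of Theorem 1

If $\epsilon\le\kappa^3/16$, use the rim construction with $\delta=\kappa$ and objectives $\theta^1$. Some rim arm is played at most $T/N$ times in expectation. Lemma A.2 and (4) then give

$$\mathrm{EPFI}_{\epsilon,T}\le1/N\le C\epsilon^{(d-1)/2}.$$

For larger $\epsilon$, enlarge $C$ and use $\mathrm{EPFI}_{\epsilon,T}\le1$. ∎

### A.3 Proof of Theorem 2

Let $b=1/(2d)$, $x_0=(1-\kappa)e_1$ and $u_0=(1,b,\dots,b)$. The arms are $x_0$, the vectors $e_2,\dots,e_d$, and

$$x_{j,\pm}=x_0-2\epsilon e_1\pm\tfrac\kappa2(e_j-be_1),\qquad 2\le j\le d.$$

All lie in $\mathbb B^d$. Every arm $x\ne x_0$ satisfies $u_0^\top(x_0-x)\ge2\epsilon$.

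Let $\mathcal R=\{R\in SO(d):\|R-I\|_{\rm op}\le\kappa\}$. Its Haar measure is positive and depends only on $d$ and $\kappa$. For $R\in\mathcal R$, the objectives $\theta_m^*=R\theta_m^0$ give an instance in $\mathcal I$ by Lemma A.1.

Since $\|R^\top u_0-u_0\|_2\le2\kappa$, the coordinates of $R^\top u_0$ are positive and sum to at most $2$. Thus $u_0=\zeta\theta^*_{w_0}$ for some weight vector $w_0$ and $0<\zeta\le2$. It follows that $x_0$ is the only $\epsilon$-optimal arm for $\theta^*_{w_0}$. The index is therefore at most the expected share of $x_0$.

Let $\mathcal N=\{u:g(u,x_0)=0\}$. Comparison with the arms $x_{j,\pm}$ shows that

$$\mathcal N\subseteq\{u:\ |u_j-bu_1|\le4\epsilon u_1/\kappa\ \text{ for }2\le j\le d\}.$$

The unit vectors in $\mathcal N$ thus lie in the radial projection of a cube of side $8\epsilon/\kappa$ in the hyperplane $u_1=1$. This projection is $1$-Lipschitz, so they have normalized spherical measure at most $C\epsilon^{d-1}$.

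For each $w$ we have $\theta_w^0\ne0$, and a Haar-random rotation sends its direction to a uniform point of the sphere. By Fubini's theorem, after enlarging $C$, some $R\in\mathcal R$ satisfies

$$\mathcal W\{w:R\theta_w^0\in\mathcal N\}\le C\epsilon^{d-1}.$$

Fix this $R$. For every $\eta>0$,

$$\mathbf 1\{x(t)=x_0\}\le\mathbf 1\{g(\theta^*_{w(t)},x_0)\le\eta\}+g(\theta^*_{w(t)},x(t))/\eta.$$

Take expectations and average over $t$. Letting $T\to\infty$ and then $\eta\downarrow0$ bounds the limit superior of the expected share of $x_0$ by $C\epsilon^{d-1}$. ∎

### A.4 Proof of Theorem 3

Take any $\delta$ satisfying (3) and use the rim construction. Let $\mathbb P_i$ be the law of the interaction under $\theta^i$, with independent $N(0,\sigma^2)$ noise. Let $Y\le T$ count the plays of rim arms. Lemma A.2, the fairness guarantee and (4) give

$$\mathbb E_1Y\ge N\rho\,\epsilon^{(d-1)/2}T\ge(\kappa/4)^{d-1}\rho\sqrt\delta\,T.$$

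Put $D_{t,m}=x(t)^\top(\theta_m^1-\theta_m^0)/\sigma$, so that $|D_{t,m}|\le\delta/\sigma$. Then

$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{t,m}\Big(D_{t,m}\xi_{t,m}+\tfrac12D_{t,m}^2\Big),$$

where the $\xi_{t,m}$ are the standardized noise variables under $\mathbb P_1$. Under that law, the martingale sum $\sum_{t,m}D_{t,m}\xi_{t,m}$ is sub-Gaussian with variance proxy $v=MT\delta^2/\sigma^2$. With $\mathbb P_1$-probability at least $1-1/T$, the log-likelihood ratio is therefore at most

$$\Lambda=v/2+\sqrt{2v\log T}.$$

The complementary event contributes at most $1$ to $\mathbb E_1Y$. Hence $\mathbb E_0Y\ge e^{-\Lambda}(\mathbb E_1Y-1)$. By Lemma A.3, the regret under $\theta^0$ satisfies

$$\mathbf{EPR}(T)\ge c\,e^{-\Lambda}\rho\,\delta^{3/2}T-1.\tag{5}$$

For part 1, take $\delta=(T\log T)^{-1/2}$. Condition (3) holds for suitable constants in the statement, and $\Lambda=O(1)$.

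For part 2, take $\delta=\max\{16\epsilon/\kappa^2,\,T^{-1/2}\}$. Condition (3) holds for large $T$. Also $v=o(\log T)$, so $\Lambda=o(\log T)$.

In both cases (5) gives the claim. ∎

**Remark A.1.** Add the mixtures $\bar x$ from Lemma A.3 to the arm set. They are mixtures of non-rim arms, so Lemma A.2 still holds. Each rim arm is now dominated under $\theta^0$ by a single arm, with the same margin. Theorem 3 therefore also holds for the ordinary Pareto regret of Drugan and Nowé.

## Appendix B. Analysis of `MOCR`

### B.1 Technical lemmas for Theorem 4

The first lemma shows that one distribution serves a box at every resolution.

**Lemma B.1 (Sampling).** Let $F$ have half-widths $\ell_1,\dots,\ell_{d-1}$, and let $x'=\mathrm{Sample}(\mathcal A,F)$. For every $u\in F$ and $\epsilon>0$,

$$\mathbb P\Big(\max_{y\in\mathcal A}u^\top(y-x')<\epsilon\Big)\ge\prod_{j=1}^{d-1}\min\Big\{1,\sqrt{\frac{\epsilon}{16d\,\ell_j}}\Big\}.$$

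The same bound holds if $\zeta u\in F$ for some $\zeta\ge1$.

*Proof.* Let $x$ maximize $u^\top y$ over $y\in\mathcal A$, and put $r=\sqrt{\epsilon/d}$. The event $\|Z-\Phi(u,x)\|_\infty\le r$ has probability at least $\prod_j\min\{1,r/(4\sqrt{\ell_j})\}$, which is the stated product.

On this event, the selected pair $(u',x')$ satisfies $\|\Phi(u,x)-\Phi(u',x')\|_\infty\le2r$. Using $u'^\top(x-x')\le0$ and $ab\le(a+b)^2/4$, we obtain

$$\begin{aligned}u^\top(x-x')&\le(u-u')^\top(x-x')\\&=\sum_j\frac{\omega_j-\omega_j'}{\sqrt{\ell_j}}\cdot\sqrt{\ell_j}\,q_j^\top(x-x')\\&\le\tfrac14\|\Phi(u,x)-\Phi(u',x')\|_2^2\le(d-1)r^2<\epsilon.\end{aligned}$$

The last assertion follows by homogeneity. ∎

The next lemma confines the learner's uncertainty to finitely many thin slabs.

**Lemma B.2 (Certification).** Suppose $\theta^*\in\mathcal C(\hat\theta,\delta)$ and $0<\delta<\lambda_0/2$. The following hold for every $w\in\mathbb S^{M-1}$.

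- (a) Every greedy arm for $\theta_w^*$ is plausible. Under $\theta^*$, plausible arms have gap at most $4\delta$ and certified arms have gap zero.
- (b) Some certified arm $x$ has $g(\theta_w^*,x)\le8\delta/\lambda_0$.
- (c) If $|n_J^\top\theta_w^*|>4\delta$ for every $J$, then every greedy arm for $\theta_w^*$ is certified.

*Proof.* Write $\mathcal C=\mathcal C(\hat\theta,\delta)$.

(a) This follows from (G2), (G1), and the fact that $\mathcal C$ contains $\theta^*$ and has diameter at most $2\delta$.

(b) Put $\eta=2\delta/\lambda_0<1$, $w'=(1-\eta)w+(\eta/M)\mathbf 1$ and $u=\theta^*_{w'}$. Fix $\vartheta\in\mathcal C$. Let $\Sigma=M^{-1}\sum_m\vartheta_m\vartheta_m^\top$ and $e=u-\vartheta_{w'}$, so that $\|e\|_2\le2\delta$. Then

$$u=\sum_m\Big(w_m'+\frac{\vartheta_m^\top\Sigma^{-1}e}{M}\Big)\vartheta_m.$$

Since $|\vartheta_m^\top\Sigma^{-1}e|\le\eta$, the $m$-th coefficient is at least $(1-\eta)w_m$. By (G2), a greedy arm $x$ for $u$ has gap zero under $\vartheta$. The vector $u$ does not depend on $\vartheta$, so $x$ is certified. Finally,

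$$g(\theta_w^*,x)\le2\|\theta_w^*-u\|_2\le4\eta=8\delta/\lambda_0.$$

(c) Put $u=\theta_w^*$ and $\hat u=\hat\theta_w$. Then $\|u-\hat u\|_2\le\delta$, so $|n_J^\top\hat u|>3\delta$ for every $J$. Consider the linear program

$$\min\Big\{\sum_m a_m:\ a\ge0,\ \sum_m a_m\hat\theta_m=\hat u\Big\}.$$

The vector $w$ is feasible. A basic optimal solution $a$ therefore has $\sum_m a_m\le1$, and the vectors $\hat\theta_m$ indexed by its support $I$ are linearly independent. If $|I|<d$, then $I$ lies in some $J$, which gives the contradiction $n_J^\top\hat u=0$. Hence these vectors form a basis of $\mathbb R^d$.

Fix a unit vector $y$. Put $v=u+2\delta y$ and expand $v=\sum_{m\in I}b_m\hat\theta_m$. For $m\in I$ and $J=I\setminus\{m\}$, the bound $\|v-\hat u\|_2\le3\delta$ gives

$$\frac{b_m}{a_m}=\frac{n_J^\top v}{n_J^\top\hat u}\in(0,2).$$

Thus $b\ge0$ and $\sum_m b_m\le2$. For any $\vartheta\in\mathcal C$,

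$$y^\top\sum_{m\in I}b_m\vartheta_m\ge y^\top v-2\delta=y^\top u.$$

As $y$ was arbitrary, no hyperplane strictly separates $u$ from the compact convex set $\{\sum_m b_m\vartheta_m:b\ge0,\ \sum_m b_m\le2\}$. So $u$ belongs to this set. Since $u\ne0$, (G2) shows that every greedy arm for $u$ has gap zero under every $\vartheta\in\mathcal C$. ∎

**Lemma B.3 (Covering the slabs).** Suppose $\tau\le1$. Each box in $\mathcal F$ has one half-width equal to $\tau$, and its other half-widths are at most $2$. If $0<\|u\|_2\le1$ and $|n_J^\top u|\le\tau/2$ for some $J$, then $\zeta u\in F$ for some $\zeta\ge1$ and $F\in\mathcal F$.

*Proof.* The first statement holds because $1\le2^L\tau<2$. For the second, use the coordinates attached to $J$ and put $s=\max_{j<d}|u_j|$.

If $s\le\tau$, then $u\in B_{J,0}$, and we scale $u$ up to the boundary of that cube. Otherwise $2^{k-1}\tau<s\le2^k\tau$ for some $1\le k\le L$. Take $\zeta=2^k\tau/s\in[1,2)$. Then $|\zeta u_d|\le\tau$, so $\zeta u$ lies on a facet of $B_{J,k}$ parallel to $n_J$. ∎

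**Lemma B.4 (Estimation).** With probability at least $1-2/T$, the confidence sets formed in Steps 1 and 2 both contain $\theta^*$.

*Proof.* Suppose $\mathcal A$ contains arms $z_m$ with $z_m^\top\theta_m^*\ge1-\lambda/8$ for all $m$. Then $\|z-\theta^*\|^2\le\lambda/4$, and (1) gives $\lambda(z)\ge\lambda_0/4$. The Gram matrix of $\mathrm{Est}(\mathcal A,n)$ therefore satisfies $V\succeq(nM\lambda_0/4)I$.

Conditionally on the past, the design of this call is fixed. Coordinate $j$ of $\hat\theta_m-\theta_m^*$ is thus sub-Gaussian with variance proxy

$$\sigma^2(V^{-1})_{jj}\le\frac{4\sigma^2}{nM\lambda_0}.$$

A union bound over the $dM$ coordinates gives $\|\hat\theta-\theta^*\|\le\delta(n)$ with conditional probability at least $1-1/T$.

It remains to check the supposition for both calls. By Assumption 3 and $\lambda\le1$, we have $\max_{x\in\mathcal X}x^\top\theta_m^*\ge1-\lambda/16$. This covers Step 1. If Step 1 succeeds, Lemma B.2(b) gives, for each $m$, an arm in $\mathcal A_1$ within $8\delta(n_1)/\lambda_0\le\lambda/16$ of this maximum. This covers Step 2. ∎

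### B.2 Proof of Theorem 4

We have $n_1=O(\log T)$, $|\mathcal F|=O(\log T)$ and $\epsilon_T=\Theta(\sqrt{\log T/T})$. For $T\ge C$ we may therefore assume

$$T\ge4M,\qquad Mn_1\le T/4,\qquad \tau\le\epsilon_T\le1,\qquad |\mathcal F|\sqrt{\epsilon_T}\le1/2.$$

Then $\delta_T<\lambda_0/2$, Step 3 lasts at least $T/2$ rounds, and the core move has probability at least $1/2$. Let $E$ be the event of Lemma B.4. It is determined before Step 3 and has probability at least $1/2$.

**Regret.** All gaps are at most $2$. Step 1 thus costs at most $2Mn_1$, and the complement of $E$ contributes at most $4$. On $E$, Lemma B.2(a) shows that Step 2 and the core moves cost nothing, while each rim move costs at most $4\delta_T$. Hence

$$\mathbf{EPR}(T)\le2Mn_1+4+4\delta_T\,T\,|\mathcal F|\,\rho\sqrt{\epsilon_T}\le C\log T+C\rho\,T^{1/4}(\log T)^{7/4}.$$

**Fairness.** Fix $w$ and $\epsilon\in(0,1]$. Put $u=\theta_w^*$ and $q=(\epsilon/(32d))^{(d-1)/2}$. If $u=0$, every arm is $\epsilon$-optimal, so assume $u\ne0$. Condition on any outcome of Steps 1 and 2 in $E$, and consider one round of Step 3.

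*Case 1: some certified arm $x$ has $g(u,x)\le\epsilon/2$.* The vector $u/\|u\|_\infty$ lies on a facet of $[-1,1]^d$, and $1/\|u\|_\infty\ge1$. With probability at least $1/(4d)$, the round is a core move using that facet. Apply Lemma B.1 with accuracy $\epsilon/2$ and half-widths $1$. The played arm is then $\epsilon$-optimal for $u$ with probability at least $q/(4d)$.

*Case 2: no such arm exists.* Lemma B.2(b) implies $\epsilon<\epsilon_T$. Lemma B.2(c) implies $|n_J^\top u|\le4\delta_T=\tau/2$ for some $J$. By Lemma B.3, $\zeta u\in F$ for some $\zeta\ge1$ and $F\in\mathcal F$. By Lemma B.2(a), $\mathcal A^+$ contains a greedy arm for $u$. Lemma B.1 now shows that the played arm is $\epsilon$-optimal with probability at least

$$\rho\sqrt{\epsilon_T}\,\min\Big\{1,\sqrt{\frac{\epsilon}{16d\tau}}\Big\}\Big(\frac{\epsilon}{32d}\Big)^{(d-2)/2}\ge\rho q,$$

where we used $\epsilon_T\ge\max\{\epsilon,\tau\}$.

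In both cases the probability is at least $\rho q/(4d)$. When $\epsilon\ge\epsilon_T$, only Case 1 occurs, so it is at least $q/(4d)$. Multiply by $\mathbb P(E)\ge1/2$ and by the fraction of rounds in Step 3, which is at least $1/2$. Since $q/(16d)=c_d\epsilon^{(d-1)/2}$ and the bounds are uniform in $w$, the theorem follows. ∎
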